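# Homing a Permutation Automaton in About $n^{3/2}$ Steps

Claude

*Autonomous unpublished manuscript*

We give a randomized polynomial-time algorithm that constructs, for any permutation automaton with $n$ states and $k$ actions, a homing sequence of length $O(\sqrt{k}\,n^{3/2}\log^2 n)$. The classical quadratic bound is therefore tight for permutation automata only when there are nearly as many actions as states. An analogous algorithm constructs diversity-based homing sequences, with the diversity $D$ in place of $n$. We also show that two actions suffice to force length $\Omega(n^{4/3}/\log^{1/3}n)$. The upper bound extends to automata whose transitions change with time, and for these it is optimal up to logarithmic factors. If the automaton is unknown, length about $kn^2$ is both necessary and sufficient.

## 1. Introduction

Picture a robot that owns a correct map of its world but has been switched on at an unknown location. Its sensor reports one bit at each step. To find its bearings, it executes a *homing sequence*, a list of actions whose outputs reveal the state in which the list ends. How many steps must this take?

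Rivest and Schapire (1993) made homing sequences the basis for learning an environment that cannot be reset. They singled out *permutation* environments, in which every action permutes the states. Given a homing sequence $h$ for such an environment, they infer it with $O(kn(|h|+n))$ actions. They construct homing sequences of length quadratic in the number of states $n$, or in the diversity $D$, and note that some environments require quadratic length.

The quadratic bound goes back to Moore (1956), and Hibbard (1961) determined the exact worst case. The standard hard example is itself a permutation environment. Its states lie on a line, only the last has output 1, and each adjacent pair is exchanged by an action of its own. If a token is placed on each state, then all but one of the tokens must visit the last state. This takes at least $\binom{n-1}{2}$ exchanges.

That example gives the robot $n-1$ actions, whereas a real robot has only a few, however large its world. This suggests our question: *does a permutation environment with few actions ever need a quadratic homing sequence?*

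Here is what earlier work implies. Without the permutation property, two actions can force quadratic length. This follows from the automata of Martyugin (2008), with output 1 at the sink alone. For permutation environments, the closest work is in group theory. A diversity-based homing sequence is essentially a word whose *inverted orbit* is the whole space. Bartholdi and Erschler (2012) record the general bound, which again gives quadratic length. They also compute the inverted orbit growth of Grigorchuk's group, and on finite quotients this gives environments with four actions that need length $\Omega(n^{1.303})$. We know of no published improvement on either side.

We answer the question in the negative. Our results are as follows.

1. A homing sequence of length $O(\sqrt{k}\,n^{3/2}\log^2n)$ always exists, and can be found in expected polynomial time (Theorem 5). The same holds for diversity-based homing sequences, with $D$ in place of $n$ (Theorem 7).
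2. Some environments need length $\Omega(k^{2/3}n^{4/3}/\log^{1/3}n)$ (Theorem 10).
3. If the transitions may change with time, the worst-case length is $\sqrt{k}\,n^{3/2}$ up to logarithmic factors (Theorem 11).
4. Without a map, a random sequence of length $O(kn^2\log n)$ is homing, and no distribution does better than $\Omega(kn^2)$ (Theorem 12). The corresponding upper bound of Rivest and Schapire is $O(kn^6\log n)$.

The first is the main result. For an unchanging environment and fixed $k$, we do not determine the exact exponent, which lies between $4/3$ and $3/2$.

When every action has an inverse action, the estimate of Carne (1985) and Varopoulos (1985) suggests the exponent $3/2$. A reversible walk that mixes in about $n^2$ steps, on a space of about $2^n$ configurations, can travel a distance of only about $\sqrt{n^2\cdot n}$. That argument needs reversibility, and it supplies no algorithm. We use instead a Gaussian potential, suggested by the analysis of the Steiner point by Bubeck, Klartag, Lee, Li and Sellke (2020).

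## 2. Permutation Automata and Homing Sequences

### 2.1. Definitions

An *environment* $\mathcal E$ has a set $Q$ of $n\ge2$ states, a set $B$ of $k$ actions, and an output function $\gamma:Q\to\{0,1\}$. We write $qa$ for the state reached from $q$ by $a\in B^*$, and $\lambda$ for the empty sequence. The outputs seen along the way, including $\gamma(q)$, form the tuple $q\langle a\rangle$.

Throughout, each action permutes $Q$. We also assume that $\mathcal E$ is *reduced*: for $x\neq y$ there is a sequence $a$ with $\gamma(xa)\neq\gamma(ya)$.

A sequence $h$ is *homing* if $x\langle h\rangle=y\langle h\rangle$ implies $xh=yh$. Since $h$ permutes $Q$, this is the same as being *distinguishing*, which means that the $n$ tuples $q\langle h\rangle$ are all different.

### 2.2. An Inequality for Pairs of States

Let $P$ be the set of ordered pairs of distinct states. Each action permutes $P$. Call $(x,y)$ *marked* if $\gamma(x)\ne\gamma(y)$.

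The next lemma is the only consequence of reducedness that our algorithm uses. Its proof is a path-counting argument in the manner of Diaconis and Stroock (1991).

**Lemma 1.** *If $\phi:P\to\mathbb R$ vanishes on the marked pairs, then*
$$\sum_{p\in P}\phi(p)^2\le n^2\sum_{b\in B}\sum_{p\in P}\bigl(\phi(pb)-\phi(p)\bigr)^2 .$$

*Proof.* Order $B^*$ by length, and lexicographically within each length. For $p=(x,y)$, let $t(p)$ be the first sequence $t$ with $\gamma(xt)\ne\gamma(yt)$. Each such sequence strictly refines the partition of $Q$ induced by the earlier sequences. Hence $t(p)$ takes at most $n-1$ values.

If $t(p)=ba$ with $b\in B$, then $t(pb)=a$ by minimality. The set of values is thus closed under suffixes, and $|t(p)|<n$.

Following $t(p)$ from $p$ gives a path $p=p_0,\dots,p_r$ ending at a marked pair. The step out of $p_i$ uses the first action of $t(p_i)$. By Cauchy–Schwarz,
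$$\phi(p)^2\le n\sum_{i<r}\bigl(\phi(p_{i+1})-\phi(p_i)\bigr)^2 .$$

Fix $p'$, and consider the choices of $(p,i)$ with $p_i=p'$. The sequence $t(p)$ determines $i=|t(p)|-|t(p')|$. It then determines $p$, because its prefix of length $i$ acts injectively. So there are fewer than $n$ such choices, and summing over $p$ proves the lemma. ∎

## 3. Shrinking a Vector with Short Products

In this section we solve a geometric problem to which homing will be reduced.

Let $\Gamma$ be a finite group of orthogonal transformations of a $d$-dimensional Euclidean space $V$. We are given elements $U_b\in\Gamma$ for $b\in B$, and a subgroup $\Gamma_0$. We assume, for some $0<\kappa\le1$, that
$$\max_{b}\|U_bs-s\|\ge\kappa\|s\|\qquad\text{for every } s \text{ fixed by }\Gamma_0. \tag{1}$$

A *product* is a finite list of factors from $\Gamma_0\cup\{U_b : b\in B\}$, which we also regard as an element of $\Gamma$. Its *cost* is the number of factors $U_b$, so the factors from $\Gamma_0$ are free.

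Given a unit vector $v$, we want cheap products $\alpha_1,\dots,\alpha_N$ such that the average of the vectors $\alpha_iv$ has norm at most $1/2$. The usual analysis of random products gives a cost quadratic in $1/\kappa$. We will obtain a cost nearly linear in $1/\kappa$.

### 3.1. Rules

A *rule* $\pi$ is a randomized procedure that takes a vector $g\in V$ and returns a product $\pi(g)$. We think of it as trying to make $\langle g,\pi(g)v\rangle$ large. Let $y(g)$ be the expectation of $\pi(g)v$ over the rule's own coins, and put $F(g)=\langle g,y(g)\rangle$.

From now on, $g$ is a standard Gaussian vector in $V$. Define the *value*, the *mean* and the *slope* of $\pi$ by
$$w=\mathbf E[F(g)],\qquad m=\mathbf E[y(g)],\qquad s=\mathbf E[F(g)\,g].$$
We have $|F(g)|\le\|g\|$. Also, $F(g)$ is at most the largest of the $|\Gamma|$ standard normal variables $\langle g,\alpha v\rangle$. Therefore
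$$\mathbf E[F^2]\le d,\qquad w\le\sqrt d,\qquad w\le\sqrt{2\ln|\Gamma|}. \tag{2}$$

For an optimal rule, $m$ and $s$ both equal the Steiner point of the convex hull of the available vectors $\alpha v$. We cannot compute an optimal rule, so we make local improvements instead. If $s$ is far from $m$, the value can be raised at no cost. If $s$ is large, the value can be raised substantially at a cost of one. Since the value is bounded, $m$ must eventually become small.

### 3.2. Three Ways of Modifying a Rule

Each operation below makes a new rule $\pi'$, of value $w'$, that calls $\pi$ exactly once.

To *symmetrize* $\pi$, let $\pi'(g)=A\,\pi(A^{-1}g)$, with $A$ uniform in $\Gamma_0$. The value is unchanged, since the Gaussian distribution is invariant under $A$. The new slope is the average of the vectors $As$, so it is fixed by $\Gamma_0$.

To *shift* $\pi$ by a vector $u$, let $\pi'(g)=\pi(g+u)$.

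**Lemma 2.** *A shift with $\|u\|\le1$ gives*
$$w'\ge w+\langle u,s-m\rangle-3\sqrt d\,\|u\|^2 .$$

*Proof.* Let $a=\|u\|^2$ and $\rho=\exp(\langle g,u\rangle-a/2)$. A change of variables gives
$$w'=\mathbf E[\rho F]-\mathbf E[\rho\,\langle u,y\rangle].$$
Write $\rho=1+\langle g,u\rangle+R$. Then
$$w'=w+\langle u,s-m\rangle+\mathbf E[RF]-\mathbf E[(\rho-1)\langle u,y\rangle].$$
Direct computation shows that $\mathbf E[R^2]=e^a-1-a\le a^2$ and $\mathbf E[(\rho-1)^2]=e^a-1\le2a$. By Cauchy–Schwarz, (2) and $\|y\|\le1$, the last two terms have absolute values at most $\sqrt d\,a$ and $\sqrt2\,a$. ∎

The third operation uses the parameter
$$\tau=2\sqrt{\ln(20\sqrt d/\kappa)}.$$
To *branch* on an action $b$ and a unit vector $e$, let $\pi'$ draw $\theta$ uniformly from $[-\tau,\tau]$ and return
$$\pi'(g)=\begin{cases}U_b\,\pi(U_b^{-1}g)&\text{if }\langle g,e\rangle>\theta,\\ \pi(g)&\text{otherwise.}\end{cases}$$
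Only branching increases the cost of the returned products, and it does so by at most one. The next estimate is our counterpart of Lemma 3.2 of Bubeck *et al.*

**Lemma 3.** *A branch gives*
$$w'\ge w+\frac{\langle U_bs-s,e\rangle-\kappa/10}{2\tau}.$$

*Proof.* Let $f(g)=F(U_b^{-1}g)-F(g)$ and $Z=\langle g,e\rangle$. By invariance of the Gaussian distribution and (2),
$$\mathbf E[f]=0,\qquad \mathbf E[fZ]=\langle U_bs-s,e\rangle,\qquad \mathbf E[f^2]\le4d .$$
Let $\bar Z$ be the point of $[-\tau,\tau]$ nearest to $Z$. Given $g$, the first case of the branch occurs with probability $1/2+\bar Z/(2\tau)$. Hence
$$w'-w=\mathbf E[f\bar Z]/(2\tau).$$
If $\varphi$ is the standard normal density, then
$$\mathbf E[(Z-\bar Z)^2]=2\int_0^\infty x^2\varphi(x+\tau)\,dx\le e^{-\tau^2/2}.$$
So $\mathbf E[f\bar Z]$ differs from $\mathbf E[fZ]$ by at most $2\sqrt d\,e^{-\tau^2/4}=\kappa/10$. ∎

### 3.3. The Procedure

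Figure 1 combines these operations, estimating the mean and slope by sampling. For a permitted failure probability $\epsilon$, we set
$$T=\Bigl\lceil \frac{20\tau\sqrt{2\ln|\Gamma|}}{\kappa}\Bigr\rceil,\qquad L=300d+T+1,\qquad \eta=\frac{\kappa}{100},\qquad N=\Bigl\lceil\frac{4d^2L}{\eta^2\epsilon}\Bigr\rceil .$$

```
Input:  v - a unit vector
Output: a list of products
Procedure:
 1 π ← the rule that always returns the empty product
 2 repeat L times
 3     symmetrize π
 4     draw independent Gaussians g_1,…,g_N;  α_i ← π(g_i)
 5     m̂ ← average of α_i v;   ŝ ← average of ⟨g_i, α_i v⟩ g_i
 6     if ‖m̂‖ ≤ 1/2 then stop and output α_1,…,α_N
 7     else if ‖ŝ‖ ≤ 1/4 then
 8         shift π by the vector of length 1/(30√d) in direction ŝ − m̂
 9     else
10         choose b to maximize ‖U_b ŝ − ŝ‖
11         branch on b and the unit vector in direction U_b ŝ − ŝ
12 report failure
```

**Fig. 1.** A procedure for halving a vector.

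**Theorem 4.** *With probability at least $1-\epsilon$, the procedure of Fig. 1 outputs products $\alpha_1,\dots,\alpha_N$, each of cost at most $T$, such that $\|\frac1N\sum_i\alpha_iv\|\le1/2$. The number of arithmetic operations is polynomial in $d$, $k$, $|\Gamma_0|$, $\log|\Gamma|$, $1/\kappa$ and $1/\epsilon$.*

*Proof.* The estimates $\hat m$ and $\hat s$ are unbiased. Their mean squared errors are at most $1/N$ and $\mathbf E\|g\|^4/N\le3d^2/N$. By Markov's inequality, with probability at least $1-\epsilon$ every estimate in the run is within $\eta$ of the truth. Assume that this happens.

At line 8 we have $\|\hat s-\hat m\|>1/4$, so the chosen vector $u$ satisfies $\langle u,s-m\rangle\ge\|u\|/5$. By Lemma 2, the value rises by at least $\|u\|/10=1/(300\sqrt d)$.

At line 11 the slope $s$ is fixed by $\Gamma_0$ and has norm at least $0.24$. By (1), some action moves $s$ by at least $0.24\kappa$. The chosen action therefore moves $\hat s$ by at least $0.22\kappa$, and so $\langle U_bs-s,e\rangle\ge0.2\kappa$. By Lemma 3, the value rises by at least $\kappa/(20\tau)$.

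The value starts at 0 and never falls. By (2), there are at most $300d$ shifts and at most $T$ branches. Hence the procedure stops at line 6, with products of cost at most $T$.

Finally, a rule is a chain of at most $2L$ operations, each making one call, so it can be evaluated in polynomial time. ∎

In our application, the elements of $\Gamma$ permute coordinates. Evaluating a rule then consists of permuting coordinates, adding stored vectors, and tossing coins whose biases are Lipschitz functions of the argument. Working to finite precision adds an arbitrarily small inverse-polynomial error to the estimates, which the proof tolerates. The time is thus also polynomial when counted in bit operations.

## 4. A State-Based Algorithm

We now encode homing as a problem about shrinking a vector. Imagine a token on each state, carrying a counter modulo $M=n^2$. An action moves the tokens. A free move adds a common amount to the counters of all tokens that currently see output 1. (This is the lamplighter construction that underlies the study of inverted orbits.) If the counters ever become pairwise different, then the tokens must have seen different outputs.

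Formally, let $V$ be the space of functions $\phi:P\times\mathbb Z_M\to\mathbb R$ with $\sum_c\phi(p,c)=0$ for every $p\in P$. For a permutation $\sigma$ of $Q$ and a function $f:Q\to\mathbb Z_M$, define
$$(W_{\sigma,f}\,\phi)(x,y,c)=\phi\bigl(x\sigma,\;y\sigma,\;c+f(x)-f(y)\bigr).$$
These are orthogonal transformations of $V$. They satisfy
$$W_{\sigma,f}W_{\sigma',f'}=W_{\sigma\sigma',f''},\qquad f''(x)=f(x)+f'(x\sigma), \tag{3}$$
so they form a group $\Gamma$. We take
$$U_b=W_{b,0},\qquad \Gamma_0=\{W_{\mathrm{id},\,j\gamma}:j\in\mathbb Z_M\}.$$
The vector to be shrunk is $v_0(p,c)=\mathbf 1[c=0]-1/M$.

The algorithm, shown in Fig. 2, halves this vector repeatedly. It then replaces each average by one well-chosen term.

```
Input:  E - a permutation automaton
Output: h - a homing sequence
Procedure:
 1 I ← 0
 2 while ‖v_I‖ > ‖v_0‖/n² do
 3     I ← I + 1
 4     S_I ← the list produced by Fig. 1 on v_{I−1}/‖v_{I−1}‖
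 5     v_I ← average of α v_{I−1} over α in S_I
 6 β ← the empty product
 7 for i = I down to 1 do
 8     β ← βα, where α in S_i minimizes ⟨βα v_{i−1}, v_0⟩
 9 output the actions of the factors U_b of β, from left to right
```

**Fig. 2.** A state-based algorithm for constructing a short homing sequence.

**Theorem 5.** *Every reduced permutation environment with $n$ states and $k$ actions has a homing sequence of length $O(\sqrt k\,n^{3/2}\log^2n)$. Such a sequence can be found in expected time polynomial in $n$ and $k$.*

*Proof.* If $k>n$, the classical quadratic construction suffices. Assume that $k\le n$.

Suppose that $\phi\in V$ is fixed by $\Gamma_0$. For a marked pair $p$, the function $\phi(p,\cdot)$ is constant and has sum zero, so it vanishes. Applying Lemma 1 to each $\phi(\cdot,c)$ gives
$$\|\phi\|^2\le n^2\sum_b\|U_b\phi-\phi\|^2 .$$
Thus (1) holds with $\kappa=1/(n\sqrt k)$.

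We have $d\le n^4$ and $\ln|\Gamma|\le\ln(n!\,M^n)\le3n\ln n$. Using this upper bound on $\ln|\Gamma|$ in the definition of $T$, we get $T=O(\sqrt k\,n^{3/2}\log n)$.

Take $\epsilon=1/(2\lceil2\lg n\rceil)$. With probability at least $1/2$, every call to Fig. 1 succeeds, and then $I\le\lceil2\lg n\rceil$. The output $h$ has length at most $IT$, which is the claimed bound.

It remains to show that $h$ is homing. A minimum is no greater than an average, so by induction over lines 7–8,
$$\langle\beta v_0,v_0\rangle\le\langle v_I,v_0\rangle\le\|v_0\|^2/n^2<1 .$$
By (3), $\beta=W_{h,f}$ with $f(x)=\sum_i j_i\,\gamma(xh_i)$. Here the $h_i$ are the prefixes of $h$, and the coefficients $j_i$ do not depend on $x$. In particular, $f(x)$ is determined by $x\langle h\rangle$.

On the other hand,
$$\langle\beta v_0,v_0\rangle=\bigl|\{(x,y)\in P:f(x)=f(y)\}\bigr|-|P|/M .$$
If $f$ were not injective, this would exceed $2-1=1$. So $f$ is injective, and $h$ is distinguishing.

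Both the length of $h$ and the homing property are easy to check. We start again if either check fails, or if a call reports failure. ∎

One consequence concerns testing whether a map is correct. A *checking sequence* for $\mathcal E$, with start state $q_0$, is a sequence $a$ such that any automaton with at most $n$ states that can produce the output $q_0\langle a\rangle$ on $a$ is isomorphic to $\mathcal E$. In general, length $\Omega(kn^3)$ can be necessary (Vasilevskii, 1973).

For a strongly connected automaton with a distinguishing sequence $h$, the method of Hennie (1964) constructs in polynomial time a checking sequence of length $O(kn(|h|+n))$; see Lee and Yannakakis (1996). Theorem 5 therefore gives:

**Corollary 6.** *Every strongly connected, reduced permutation environment has a checking sequence of length $O(k^{3/2}n^{5/2}\log^2n)$, which can be found in expected polynomial time.*

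## 5. A Diversity-Based Algorithm

Two sequences $t,t'$ are *equivalent tests* if $\gamma(qt)=\gamma(qt')$ for all $q$. The number $D$ of classes $[t]$ is the *diversity*, and it may be exponentially smaller than $n$. The *update graph* has the classes as its vertices, with an edge labeled $b$ from $[bt]$ to $[t]$.

A *diversity-based homing sequence* is a sequence $h$ such that every test $ht$ is equivalent to a prefix of $h$. Such a sequence is homing in the ordinary sense (Rivest and Schapire, 1993, Section 3). We obtain one by running the preceding algorithm on the update graph.

**Theorem 7.** *Given the update graph of a permutation environment, a diversity-based homing sequence of length $O(\sqrt k\,D^{3/2}\log^2D)$ can be found in expected time polynomial in $D$ and $k$.*

*Proof.* Since $b$ maps $Q$ onto $Q$, the map $[t]\mapsto[bt]$ is injective. The edges of the update graph therefore define a permutation environment $\mathcal E^*$ on the $D$ classes. Give it output 1 at $[\lambda]$ alone.

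A sequence $a$ takes the class $[a]$, and no other class, to $[\lambda]$. Hence $\mathcal E^*$ is reduced. Moreover, a class visits $[\lambda]$ under $h$ exactly when it contains a prefix of $h$.

Apply Theorem 5 to $\mathcal E^*$. Under the resulting sequence, at most one class produces only zeros. Fewer than $D$ further actions lead that class to $[\lambda]$. Every test is now equivalent to a prefix of the sequence. ∎

## 6. Lower Bounds

All our lower bounds use one gadget, a corridor that turns back most of the tokens that enter it. Its doubling step is related to the recursion in Grigorchuk's (1984) groups, and to the two-sheeted graphs of Borodin, Ruzzo and Tompa (1992).

### 6.1. Corridors

A *corridor* has a set $Y$ of states, two entrances $\mathrm{in}_0,\mathrm{in}_1\in Y$, and two exits $\mathrm{out}_0,\mathrm{out}_1\notin Y$. Each of the letters 0 and 1 acts as a bijection
$$Y\to(Y\setminus\{\mathrm{in}_0,\mathrm{in}_1\})\cup\{\mathrm{out}_0,\mathrm{out}_1\}.$$
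A word *crosses* the corridor if some prefix of it takes $\mathrm{in}_0$ to $\mathrm{out}_1$. The length of that prefix is the *duration* of the crossing. Tokens placed on $\mathrm{in}_0$ at different times never occupy the same state at once.

The corridor $C_0$ has only its two entrances as states, and the letter $x$ takes $\mathrm{in}_e$ to $\mathrm{out}_{e\oplus x}$.

To form the random corridor $C_i$, take two *identical* copies of $C_{i-1}$, numbered 0 and 1. Add states $(r,e)$ for $1\le r\le i$ and $e\in\{0,1\}$. Choose $\xi$ uniformly among the nonzero vectors in $\{0,1\}^i$, and connect the parts as follows.

- The exit $\mathrm{out}_1$ of copy $e$ is identified with $(1,e)$.
- The letter $x$ takes $(r,e)$ to $(r+1,\,e\oplus\xi_rx)$, where $(i+1,e)$ means the entrance $\mathrm{in}_1$ of copy $e$.
- The entrance $\mathrm{in}_0$ and exit $\mathrm{out}_0$ of copy $e$ become $\mathrm{in}_e$ and $\mathrm{out}_e$ of $C_i$.

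By induction, $C_i$ has $\ell=6\cdot2^i-2i-4$ states. Because $\xi\ne0$, its states and exits form a connected graph when directions are ignored.

**Lemma 8.** *A fixed word crosses $C_i$ with probability at most $24/\ell$.*

*Proof.* To cross $C_i$, a word must first cross $C_{i-1}$. Fix $C_{i-1}$. If we ignore the copy number $e$, the token's path does not depend on $\xi$.

If the token leaves at all, it leaves by the exit numbered $\sum_r\xi_rc_r \bmod 2$, where $c_r$ is the sum of the letters it reads in the states $(r,\cdot)$. At most $2^{i-1}$ of the $2^i-1$ choices of $\xi$ make this number 1.

The probability of crossing is therefore at most
$$2^{-i}\prod_{j\ge1}(1-2^{-j})^{-1}<4\cdot2^{-i}<24/\ell .\qquad∎$$

### 6.2. Rows of Corridors

Put corridors $C^1,\dots,C^J$ of size $\ell$ in a *row*, where $J\geq2$. Identify $\mathrm{out}_1$ of each with $\mathrm{in}_0$ of the next, and $\mathrm{out}_0$ of each with $\mathrm{in}_1$ of the previous one.

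Now take $K$ such rows and states $z_0,\dots,z_K$. Row $j$ has two actions of its own, which play the letters 0 and 1. Its two unused exits are identified with $z_{j-1}$ at the start and $z_j$ at the end. Both of its actions send these two states to the unused entrances at the respective ends. They fix every other state outside the row. Only $z_K$ has output 1.

This is a permutation environment with at most $2KJ\ell$ states. It is connected, and hence strongly connected. Each test has value 1 at exactly one state, and every state arises in this way. So the environment is reduced, and its diversity equals its number of states.

For a binary word $u$, let $X(u)$ be the number of pairs consisting of an index $j\le J$ and a suffix of $u$ that crosses $C^j$.

Suppose that $h$ is homing, and let $u_1,\dots,u_K$ be its subsequences belonging to the $K$ rows. Place a token on each state. All but at most one of them must reach $z_K$. To do so, a token must cross every corridor after the one in which it starts. Therefore
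$$\sum_{j=1}^K X(u_j)\ge(\ell-1)\binom{KJ}{2}\ge\frac{\ell K^2J^2}{8}. \tag{4}$$

A word tailored to one corridor may cross it often. The next lemma shows that no word can be tailored to a long row.

**Lemma 9.** *Let $J=\ell^2\lceil\lg\ell\rceil$. The corridors can be chosen so that $X(u)\le73J|u|/\ell$ for every word $u$.*

*Proof.* Choose $C^1,\dots,C^J$ independently, each distributed as $C_i$. Let $\theta\le\ell^2$ be a power of two, and let $a$ be a word of length at most $3\theta$. Let $Y_j$ count the suffixes of $a$ that start in its first $\theta$ positions and cross $C^j$ with duration in $[\theta,2\theta)$.

After $\theta-1$ letters of $a$, all the corresponding tokens are inside $C^j$. Hence $Y_j\le\ell$. Put $\mu(\theta,a)=\mathbf E[Y_j]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbf E[e^{Y_j/\ell}]\le e^{2\mu(\theta,a)/\ell}$. It follows that
$$\sum_jY_j\le2J\mu(\theta,a)+4\ell\theta \tag{5}$$
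except with probability $e^{-4\theta}$. As $\sum_{\theta\ge1}2^{3\theta+1}e^{-4\theta}<1$, we may fix corridors that satisfy (5) for all $\theta$ and $a$.

Now let $u$ be arbitrary. For each power of two $\theta\le\min(\ell^2,|u|)$, divide the starting positions into at most $2|u|/\theta$ consecutive blocks of length $\theta$, the last possibly shorter. Apply (5) to the factor of $u$ that begins at each block and extends for $3\theta$ letters, or to the end of $u$.

By Lemma 8, the terms $\mu(\theta,a)$ sum to at most $24|u|/\ell$ over all blocks and all $\theta$. There are at most $3\lg\ell$ values of $\theta$. The crossings of duration at most $\ell^2$ therefore number at most
$$48J|u|/\ell+24\ell|u|\lg\ell\le72J|u|/\ell .$$

A corridor holds at most $\ell$ tokens at a time, so the durations of its crossings sum to at most $\ell|u|$. The longer crossings thus number at most $|u|/\ell$ per corridor. ∎

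**Theorem 10.** *For $k\ge2$ and $n\ge8k$, there is a strongly connected, reduced permutation environment with $k$ actions, at most $n$ states and diversity at most $n$, all of whose homing sequences have length $\Omega(k^{2/3}n^{4/3}/\log^{1/3}n)$.*

*Proof.* Take $K=\lfloor k/2\rfloor$ copies of the row given by Lemma 9, and let any spare action do nothing. Choose $i$ as large as possible subject to $2KJ\ell\le n$. Then $KJ\ell=\Theta(n)$ and $\ell=\Omega((n/(k\log n))^{1/3})$. By (4) and Lemma 9,
$$|h|\ge\ell^2K^2J/584=\Omega(k\ell n).\qquad∎$$

The bound also holds for adaptive homing sequences. We simply apply the argument to the actions executed when every output is 0.

### 6.3. Environments That Change with Time

A *time-varying environment* is a sequence of reduced permutation environments with the same $Q$, $B$ and $\gamma$, all known in advance. At step $t$ the robot either waits or executes an action of the $t$th environment. Waiting counts toward the length. In this setting the exponent $3/2$ is exact.

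**Theorem 11.** *Let $k\ge2$ and $n\ge8k$. Every time-varying environment with $k$ actions and at most $n$ states can be homed in $O(\sqrt k\,n^{3/2}\log^2n)$ steps. Some require $\Omega(\sqrt k\,n^{3/2}/\log k)$ steps.*

*Proof.* For the upper bound, reserve $T\lceil2\lg n\rceil$ steps. Assign them to the branches of Fig. 1 in the order in which the branches are created, starting with the last step. Each branch uses the transformations $U_b$ of its own step, which satisfy (1). Later branches contribute factors further to the left, so the factors of $\beta$ are in chronological order. The robot waits at the unused steps. The proof of Theorem 5 is otherwise unchanged.

For the lower bound, let the letter $x$ take $(r,e)$ to $(r+1,\,e\oplus x\oplus\xi)$. Here $\xi$ is a new fair bit for each level of the recursion, each $r$ and each time step. The identical copies within a corridor share their bits, and the $KJ$ corridors are independent. The environment is connected at every step, and (4) still holds when crossings are counted in each row at their actual times.

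Fix the robot's sequence, and consider the top level of one corridor, as in Lemma 8. Tokens that enter at different times occupy different states even when the copy number is ignored. They therefore use disjoint sets of bits, and those that leave do so by independent uniform exits. By induction on the level, any $R$ specified attempts to cross corridors all succeed with probability at most $2^{-iR}\le(6/\ell)^R$.

Take $K=\lfloor k/2\rfloor$ and $J=\ell$, with $\ell$ as large as the bound $2KJ\ell\le n$ permits. Put
$$R=\lceil\ell^3K^2/8\rceil=\Theta(\sqrt k\,n^{3/2}).$$
A sequence of $t$ steps makes at most $\ell t$ attempts. If $t=\lfloor R/(50\ln(k+1))\rfloor$, then it satisfies (4) with probability at most
$$\binom{\ell t}{R}(6/\ell)^R\le(6et/R)^R<e^{-R}.$$
There are only $(k+1)^t\le e^{R/50}$ such sequences. So for some choice of the bits, none of them is homing. ∎

### 6.4. Homing without a Map

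We return to unchanging environments. Rivest and Schapire home an unknown permutation environment with a uniformly random sequence. We show that no other distribution is much better. Thus the subquadratic length in Theorem 5 depends on having the map.

**Theorem 12.** *A uniformly random sequence of length $\lceil8kn^2\ln(n^2/\delta)\rceil$ is homing with probability at least $1-\delta$. Conversely, let $k\ge2$ and $n\ge6$. For every distribution on sequences of length at most $t$, there is a reduced permutation environment with at most $n$ states that is homed with probability $O(t/(kn^2))$.*

*Proof.* Consider a walk that waits with probability $1/2$ and otherwise executes a uniform action. Let $\phi_t(p)$ be the probability that $t$ steps fail to distinguish the pair $p$. Then $\phi_{t+1}$ vanishes on marked pairs. Elsewhere it is the average over $b$ of $(\phi_t(p)+\phi_t(pb))/2$. By convexity, the parallelogram law and Lemma 1,
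$$\|\phi_{t+1}\|^2\le\|\phi_t\|^2-\frac1{4k}\sum_{b,p}\bigl(\phi_t(pb)-\phi_t(p)\bigr)^2\le\Bigl(1-\frac1{4kn^2}\Bigr)\|\phi_t\|^2 .$$
The probability of failure is at most $\sum_p\phi_t(p)\le n^2e^{-t/(8kn^2)}$. Deleting the waits and appending random actions yields a uniform sequence of length $t$, and preserves the homing property.

For the converse, take $K=1$ and $J=2$, with random corridors of the largest size for which $2\ell+2\le n$. Let two randomly chosen actions play the letters, and let the others do nothing. For a fixed sequence of length at most $t$, the subsequence $u_1$ has expected length at most $2t/k$. Lemma 8 gives $\mathbf E[X(u_1)]\le96t/(k\ell)$.

By (4), homing requires $X(u_1)\ge\ell/2$. This has probability at most $192t/(k\ell^2)$. Averaging over the given distribution shows that some fixed environment satisfies the same bound. ∎

## 7. Conclusions and Open Questions

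We have shown that a robot with a fixed number of actions can orient itself in any known permutation environment in about $n^{3/2}$ steps, and can plan these steps in polynomial time. The same is true with the diversity as the measure of size.

The main open question is the exact exponent for unchanging environments. We conjecture that it is $3/2$. The loss in Lemma 9 comes from allowing the $\ell$ tokens in a corridor to succeed or fail together. In Theorem 11 they are independent, and the loss disappears. We have not found a way to obtain such independence from fixed transitions.

It would also be good to have a deterministic version of Theorem 5. Finally, a learner that is handed one of our sequences can infer its environment with $O(k^{3/2}n^{5/2}\log^2n)$ actions. Can a learner do as well when it must construct the sequence as it goes?
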